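# PASS COUNTS, LOCALITY AND A LIMIT LAW FOR WARD'S CLUSTERING OF RANDOM POINTS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

*Keywords:* Hierarchic clustering, reciprocal nearest neighbours, probabilistic analysis, quantization

## 1. Introduction

Ward's minimum variance hierarchy can be built in passes, each of which agglomerates all pairs of reciprocal nearest neighbours [1,2]. The algorithm can stall. For $N$ points on a line with slowly increasing gaps, it makes order $N$ passes and order $N^2$ nearest neighbour searches.

Murtagh [1] derived an $O(N\log N)$ expected time for uniform data. He assumed, as his Hypothesis 2, that the cluster centres are again uniformly distributed at every pass. But a centre is an average of many points, selected by the algorithm itself. Can averaging and selection turn random data into the graded spacings on which the algorithm stalls? And how are the centres in fact distributed?

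Later work does not answer these questions. Sumengen et al. [3] bound the number of passes for well-separated data and for random single link models. Bateni et al. [4] bound the height of Ward's hierarchy in low dimensions, but their parallel algorithm is approximate. Khaniha and Baccelli [5] cluster Poisson points by a different nearest neighbour rule. We know of no $o(N)$ bound on the number of passes for Ward's method on random points in two or more dimensions.

We prove such a bound with no hypothesis on the centres. Take $N$ independent uniform points in a cube of volume $N$, in any fixed dimension $d$. There are $\gamma,\delta>0$, depending only on $d$, with the following properties (Proposition 8).

- For large $\tau$, except with probability $e^{-\tau}$, the clusters at level $\tau$ near a given location are complete after $\tau^\gamma$ passes. They can be computed from the points within distance $\tau^{\gamma+1}$. Such clusters typically have order $\tau^{d/(d+2)}$ members, so both bounds are polynomial in the cluster size and independent of $N$.
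- The expected number of passes is $O(N^{1/(1+\delta)})$, and the expected number of nearest neighbour searches is $O(N^{2-\delta})$.

The exponents are not computed, and these bounds fall short of those which Hypothesis 2 predicts.

We also show that, for data with any density $f$, the centres at each fixed level have a limiting distribution as $N\to\infty$ (Proposition 9). If $f^{d/(d+2)}$ is integrable, their logarithmic average over increasingly many levels has limiting density proportional to $f^{d/(d+2)}$. This is the point density of optimal quantizers [6]; see [7] for a related variational result.

## 2. Ward's method by reciprocal nearest neighbours

We write $\alpha=d/(d+2)$, and $B(x,r)$ for a ball. The letters $C,c$ denote positive constants depending only on $d$. A cluster $a$ has $n_a$ members, centre $\bar a$, and error sum of squares $S(a)=\sum_{x\in a}|x-\bar a|^2$. Ward's dissimilarity is
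$$D(a,b)=\frac{n_an_b}{n_a+n_b}\,|\bar a-\bar b|^2 .$$
The agglomeration $v=a\cup b$ has *level* $D_v=D(a,b)$. A *Ward sequence* repeatedly agglomerates a pair of least dissimilarity. Random data with a density almost surely have no ties, and we assume this of the input.

Two standard facts are needed. Firstly, if $A$ is the union of $q$ disjoint clusters $i$, then
$$\sum_i n_i|\bar\imath-\bar A|^2=\sum_{i<j}\frac{n_i+n_j}{n_A}D(i,j).\tag{1}$$
This is also the sum of the levels of any $q-1$ agglomerations which join them. The weights on the right add up to $q-1$. Secondly, $D$ is reducible:
$$D(a,b)\le\min\{D(a,e),D(b,e)\}\ \Longrightarrow\ D(a\cup b,e)\ge\min\{D(a,e),D(b,e)\}.\tag{2}$$
Levels therefore never decrease along a Ward sequence. Let $P_s$ be the partition reached after all agglomerations of level at most $s$. Its clusters have pairwise dissimilarities greater than $s$.

In particular, clusters of $P_s$ with fewer than $s^\alpha$ members have centres more than $s^{1/(d+2)}$ apart. Counting these and the larger clusters separately, any clusters of $P_s$ with $m$ members in all, centred in a ball of radius $\rho\ge s^{1/(d+2)}$, number at most
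$$C(m+\rho^d)s^{-\alpha}.\tag{3}$$

The algorithm under study is Algorithm 3 of [1].

**Algorithm 1**

*Step 1.* Find the nearest neighbour (NN) of every cluster under $D$.

*Step 2.* Agglomerate every pair of clusters which are NNs of each other.

*Step 3.* If more than one cluster remains, begin a new pass at Step 1.

By (2), it produces the same hierarchy as the Ward sequence [1,2]. The algorithm *capped at* $\tau$ makes only agglomerations of level at most $\tau$, and ends with $P_\tau$.

The capped algorithm is local, because $D(a,b)\le\tau$ implies $|\bar a-\bar b|\le\sqrt{2\tau}$. The clusters centred in $B(x,\rho)$ after a pass are determined by those centred in $B(x,\rho+5\sqrt\tau)$ before it.

A *$\tau$-chain* is a sequence of agglomerations of the hierarchy whose levels are at most $\tau$ and strictly decreasing, and whose consecutive centres are at most $5\sqrt\tau$ apart. This adapts the descending chains of continuum percolation [8].

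**Proposition 1.** *An agglomeration of level at most $\tau$ made in pass $t$, with or without a cap, begins a $\tau$-chain of length $t$.*

*Proof.* Let $a\cup b$ be made in pass $t>1$. If $a$ or $b$ was made in pass $t-1$, continue the chain with it. Otherwise, at the start of pass $t-1$ some cluster $e$ had, say, $D(a,e)<D(a,b)$. This cluster has gone by pass $t$. So it joined its NN in pass $t-1$, at a level at most $D(a,e)$. The new centre is within $3\sqrt{2\tau}$ of that of $a\cup b$. Now use induction. □

We next bound the drift of a centre. Related packing arguments appear in [4].

**Proposition 2.** *Suppose that, from some stage of a Ward sequence, $A$ is built by agglomerations of level at most $\sigma$ from clusters having at least $m$ members each. Then their centres are within $C\sqrt{\sigma/m}$ of $\bar A$. In particular, every member of a cluster of $P_\tau$ is within $C\sqrt\tau$ of its centre.*

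*Proof.* Follow one of the clusters as it grows. Say it is in class $j$ while its size lies in $[2^jm,2^{j+1}m)$. The step leaving class $j$ moves its centre by at most $\sqrt{\sigma/(2^jm)}$.

Group the other steps into runs having a common class $j$ and levels in $(s,2s]$, where $s=2^{-i}\sigma$ and $i\ge1$. Suppose a run leads from $a'$ to $A'$. Just before its first step, $A'$ consists of $q$ current clusters, including $a'$, with pairwise dissimilarities above $s$. By (1),
$$\sum_e n_e|\bar e-\bar A'|^2\le 2sq,$$
so at least half of the terms are at most $4s$.

Among the clusters giving these terms, those with sizes in $[m',2m')$ are centred within $2\sqrt{s/m'}$ of $\bar A'$ and are $\sqrt{s/m'}$ apart. There are at most $5^d$ of them. Hence $q\le2\cdot5^d(j+1)$, and
$$|\bar a'-\bar A'|^2\le C(j+1)2^{-i-j}\sigma/m.$$
The resulting distances are summable over $i$ and $j$. □

## 3. Algorithm 1 with uniform data

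**Hypothesis 1.** The $N$ points are independent and uniform in a cube $Q$ of volume $N$.

This is the only hypothesis of the section. A long chain contains many agglomerations with nearly equal levels. We show that this is unlikely by moving the data so that those levels change while the clusters stay the same.

Throughout, $\tau$ exceeds a sufficiently large constant. In Propositions 3–6 we assume $N\ge\tau^{4d}$. Put $M=4d+2$, $r_0=(C_0\log\tau)^{1/d}$ and $\tau_0=r_0^{d+2}$, where $C_0\ge1$ is chosen below. Divide $Q$ into equal cubic cells with side between $r_0$ and $2r_0$. A *site* is a point $z\in\mathbb Z^d$. Our first condition on a site is the following.

**(G1)** The number of points in each cell meeting $B(z,3\tau^2)$ is between half and twice its volume.

**Proposition 3.** *There is $K_1$, depending only on $d$, such that if (G1) holds and $\tau_0\le\sigma\le\tau$, every $A\in P_\sigma$ centred in $B(z,2\tau^2)$ satisfies*
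$$\sigma^\alpha/K_1\le n_A\le K_1\sigma^\alpha,\qquad S(A)\le K_1\sigma .$$

*Proof.* Ignore all points whose cluster in $P_\tau$ is centred outside $B(z,2.5\tau^2)$. By Proposition 2, the remaining points lie in $B(z,3\tau^2)$ and include all those in $B(z,2.4\tau^2)$. There is thus a constant $\Lambda$ such that any ball of radius $2\rho$, with $\rho\ge r_0$, holds at most $\frac12\Lambda\rho^d$ of them.

Put $h=\sigma^{1/(d+2)}$ and fix $x_0\in B(z,2\tau^2+\tau)$. For a large constant $L$, consider this assertion.

> $H(r)$: for every $s\le\sigma$, the clusters of $P_s$ centred in $B(x_0,Lr)$ have at least $s/r^2$ members each, and at most $\Lambda(Lr)^d$ members in all.

Proposition 2 gives $H(r)$ for $r\ge\sqrt\tau$. Let $K$ be a further large constant, on which $C$ and $c$ do not yet depend. Suppose that $Kh\le r<\sqrt\tau$ and that $H(r')$ holds for all $r'\ge2r$. We prove $H(r)$.

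Put $\omega(x)=1+|x-x_0|/(Lr)$ and $V=\omega^{-d-1}$. Consider an agglomeration $v=a\cup b$ with $D_v\le\sigma$ and $n_a\le n_b$. Applying $H(2r\omega(\bar a))$ just below level $D_v$ gives
$$|\bar a-\bar b|\le\sqrt{2D_v/n_a}\le3r\omega(\bar a).$$
For $L$ large, $V$ therefore varies by a factor at most $3/2$ on the segment $[\bar a,\bar b]$. If $V_v$ is its maximum there, the agglomeration lowers the sum of $V$ over the current centres by at least $V_v/3$.

Applying (3) to the balls $B(x_0,2^jLr)$, $j\ge1$, gives $\sum_{a\in P_s}V(\bar a)\le Cr^ds^{-\alpha}$. Hence
$$\sum_{D_v\le\sigma}D_vV_v=\int_0^\sigma\sum_{s<D_v\le\sigma}V_v\,ds\le Cr^dh^2 .$$

Let $W$ be a smooth function with values in $[0,1]$, support in $B(x_0,2Lr)$, and second derivatives at most $C/r^2$. By Taylor's formula about $\bar v$, an agglomeration changes $\sum_a n_aW(\bar a)$ by at most $CD_v/r^2$. There is no change unless its segment meets the support, in which case $V_v\ge c$. So, for $s\le\sigma$,
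$$\Big|\sum_{a\in P_s}n_aW(\bar a)-\sum_xW(x)\Big|\le Cr^d/K^2.\tag{4}$$
Taking $W=1$ on $B(x_0,Lr)$ gives the second part of $H(r)$.

For the first part, suppose $n_a<s/r^2$. Then every other centre of $P_s$ is more than $r$ from $\bar a$. Take $W=1$ on $B(\bar a,r/2)$, with support in $B(\bar a,r)$. The first sum in (4) is less than $r^d/K^{d+2}$, while the second is at least $cr^d$ by (G1). This is impossible for $K$ large.

By downward induction, $H(Kh)$ holds. Taking $x_0=\bar A$ gives the bounds on $n_A$.

It also follows that each cluster of $P_s$ inside $A$ has at least $s/(Kh)^2$ members. By Proposition 2, its centre is within $Ch$ of that of its cluster in $P_{2s}$, whenever $2s\le\sigma$. For $s=2^{-j}\sigma$, these clusters are thus centred within $Cjh$ of $\bar A$, and by (3) they number at most $C(jh)^ds^{-\alpha}$. This also bounds the number of agglomerations inside $A$ with levels in $(s,2s]$. By (1),
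$$S(A)\le C\sum_{j\ge1}(jh)^d(2^{-j}\sigma)^{1-\alpha}\le C\sigma.\qquad\square$$

A site is *good* if it satisfies (G1) and the next two conditions, and *bad* otherwise.

**(G2)** The points in $B(z,3\tau^2)$ are at least $\tau^{-C_1}$ apart.

**(G3)** For both $u=r_0$ and $u=\tau^{1/(d+2)}$, any three disjoint nonempty sets $a,b,e$ of points in $B(z,3\tau^2)$, each with $S\le2K_1u^{d+2}$, satisfy
$$|D(a,b)-D(a,e)|\ge\exp(-K_2u^d).$$

Under (G1), this ball contains at most $U=C\tau^{2d}$ points. Sites are *separated* if they are pairwise more than $8\tau^2$ apart.

**Proposition 4.** *The constants $C_0,C_1,K_2$ can be chosen so that any $k\le\tau+1$ separated sites are all bad with probability at most $C\tau^{-Mk}$.*

*Proof.* The event depends on the points in the disjoint balls $B(z_i,4\tau^2)$, whose total volume is at most $N/2$. Suppose their union meets $Q$ in volume $v$ and holds $j$ points. The likelihood ratio with respect to a unit Poisson process on $Q$ is
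$$\frac{\Pr(\mathrm{Poisson}(N-v)=N-j)}{\Pr(\mathrm{Poisson}(N)=N)}\le C.$$
By independence, it suffices to show that for the Poisson process one site is bad with probability at most $\tau^{-M}$. Chernoff's bound deals with (G1), and a count of close pairs with (G2).

For (G3), a set with $S\le S_0$ has a member $x$ with $\sum_y|y-x|^2\le2S_0$. Bound the indicator of this inequality by $\exp\big((2S_0-\sum_y|y-x|^2)/u^2\big)$. The expected number of such sets in the ball, including the empty set, is then at most
$$Z=1+C\tau^{2d}\exp\big(2S_0/u^2+\pi^{d/2}u^d\big).$$
For $S_0=2K_1u^{d+2}$ this is at most $\exp(Cu^d)$, since $u^d\ge\log\tau$.

Fix $a$, $b$ and all but one member $x$ of $e$, with $n_e\le U$. Deleting $x$ does not increase $S(e)$. As a function of $x$, $D(a,e)$ is $\lambda|x-x^*|^2$ for some point $x^*$ and some $\lambda\ge1/(2n_e^2)$. So $|D(a,b)-D(a,e)|<\xi$ confines $x$ to a spherical shell of width at most $2U\sqrt\xi$.

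By the Mecke formula, the expected number of such triples is at most $Z^3\tau^C\sqrt\xi$. With $\xi=\exp(-K_2u^d)$ and $K_2$ large, this is as small as required. □

We now describe the motion. Fix $s\le\tau$; almost surely no level equals $s$. Let $F$ be the forest of clusters formed up to level $s$, including singletons. Its roots are the clusters of $P_s$.

For each $v=a\cup b$ in $F$, let $w_v$ be the positive multiple of $\bar a-\bar b$ with $|w_v|^2=D_v$. For fixed $F$, the root centres and the $w_v$ are linear coordinates for the data, as in a Haar transform of a dendrogram [9].

Take separated sites $z_1,\dots,z_k$ and numbers $0<t_i\le t_0=\tau^{-C_2}$. A tree whose root is centred at $x\in B(z_i,\tau^2)$ is given the rate $g=t_i\exp(-|x-z_i|/\tau)$. All other trees have rate zero. Keep the root centres fixed and let
$$\frac{dw_v}{dt}=-g\,\varphi(D_v)\,w_v,\qquad\varphi(\sigma)=(1+\sigma)^{-p},\qquad0\le t\le1.\tag{5}$$
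Thus low agglomerations contract faster than high ones.

**Proposition 5.** *There are $p$ and $C_2$, depending only on $d$, with the following property. If all the sites are good, the moved points lie in $Q$, and $F$ is the forest up to level $s$ of a Ward sequence for them.*

*Proof.* Within a tree all levels obey the same differential equation, so their order is preserved. They decrease by a factor at most 2. Each $w_v$ is multiplied by a factor in $[e^{-g},1]$, and the factors increase towards the root. Summation by parts shows that each point moves to a convex combination of the original centres of the clusters containing it. It therefore stays in $Q$, and moves by at most $Cg\sqrt\tau$.

Let $\ell^-(a)$ and $\ell^+(a)$ be the current levels at which $a$ is formed and absorbed. Put $\ell^-=0$ for singletons and $\ell^+=s$ for roots. We claim that at all times
$$D(a,e)\ge\min\{\ell^+(a),\ell^+(e)\}\tag{6}$$
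whenever $a\ne e$ and their open intervals $(\ell^-,\ell^+)$ meet. This holds at time zero.

When (6) holds, the clusters present just below a level $\sigma$ have pairwise dissimilarities at least $\sigma$. By (2), this persists as agglomerations of level $\sigma$ are made. So the agglomerations of $F$, in order of level and with ties in any order, form a Ward sequence. Since dissimilarities between roots do not change, the claim proves the proposition.

Suppose the claim fails. Failure is an open condition, so (6) still holds at the infimum $t^*$ of the failure times. Some fixed pair, with $\ell^+(a)\le\ell^+(e)$, violates it at times decreasing to $t^*$.

Here $a$ is not a root, so it has a sibling $b$, and $D(a,e)<D(a,b)$ at those times. The cluster $e$ is disjoint from $a$ and is not $b$. Nor is it inside $b$, since it is absorbed no earlier. So $a,b,e$ are disjoint.

At time $t^*$ put $D_0=D(a,b)$, so that $\ell^-(e)\le D_0\le\ell^+(e)$. Let $P$ be the partition just below level $D_0$, with $e$ formed as well if $\ell^-(e)=D_0$. It contains $a$ and $e$, and its dissimilarities are at least $D_0$. Hence $D(a,e)=D_0$.

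The rates $g_a,g_e$ of the two trees, which may coincide, are not both zero. Their root centres are within $C\sqrt\tau$ of each other, so both trees lie in $B(z,2\tau^2)$ for one of the sites $z$. Their clusters have at most $K_1\tau$ members. The bound on the movement of points shows that at time zero
$$|D(a,b)-D(a,e)|\le C\tau^2\max(g_a,g_e).\tag{7}$$

If $D_0\le\tau_0$, then $a,b,e$ were originally formed by level $2\tau_0$. By Proposition 3 and (G3) with $u=r_0$, the left side of (7) is at least $\tau^{-K_2C_0}$. This is impossible for $C_2$ large.

If one rate is zero, the other is at most $e^{1-\tau}$. By Proposition 3 and (G3) with $u=\tau^{1/(d+2)}$, the left side of (7) is at least $\exp(-K_2\tau^\alpha)$. This is also impossible.

We may therefore assume that $D_0>\tau_0$ and $g_e/g_a=1+O(\tau^{-1/2})$. From now on everything is evaluated at $t^*$. Proposition 3, applied to the original levels, gives two bounds in these trees. Members of $P$ have size at least $cD_0^\alpha$, and clusters formed by level $2D_0$ have size at most $CD_0^\alpha$. In particular, $y=\bar a-\bar e$ has $|y|^2$ of exact order $D_0^{1-\alpha}$.

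For $\sigma>D_0$, let $a_\sigma$ and $e_\sigma$ be the largest clusters of $F$ formed by level $\sigma$ which contain $a$ and $e$. Put
$$\Theta(\sigma)=\langle y,\bar a_\sigma-\bar e_\sigma\rangle.$$
Proposition 2 gives
$$|\bar a_\sigma-\bar a|+|\bar e_\sigma-\bar e|\le C|y|\sqrt{\sigma/D_0}.\tag{8}$$

We show that, for a small constant $\kappa\in(0,1)$,
$$\Theta(\sigma)\ge c|y|^2\quad\text{if }D_0<\sigma\le(1+\kappa)D_0\text{ and }a_\sigma\ne e_\sigma.\tag{9}$$
Apply (1) to the members of $P$ in $a_\sigma$. There are boundedly many, and the weights are at least $c$. Every dissimilarity is at least $D_0$, and their weighted average is at most $(1+\kappa)D_0$. So every dissimilarity is at most $(1+C\kappa)D_0$. The same holds in $e_\sigma$.

For members $i\subseteq a_\sigma$ and $j\subseteq e_\sigma$ of $P$, it follows that
$$\begin{aligned}2\langle y,\bar\imath-\bar\jmath\rangle&=|\bar a-\bar\jmath|^2+|\bar e-\bar\imath|^2-|\bar a-\bar\imath|^2-|\bar e-\bar\jmath|^2\\&\ge-C\kappa D_0\big(n_a^{-1}+n_e^{-1}+n_i^{-1}+n_j^{-1}\big)\ \ge\ -C\kappa|y|^2 .\end{aligned}$$
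Now $\Theta$ is a weighted average of these inner products. The term $i=a$, $j=e$ equals $|y|^2$ and has weight at least $c$. This proves (9).

Let $d\nu=-\varphi'(\sigma)\,d\sigma$. Summing (5) along the path to the root gives
$$\frac{d\bar a}{dt}=-g_a\int_{D_0}^\infty(\bar a-\bar a_\sigma)\,d\nu,$$
and likewise for $e$. Also $d\log D(a,b)/dt=-2g_a\int_{D_0}^\infty d\nu$. Consequently
$$\frac{|y|^2}{2}\frac{d}{dt}\log\frac{D(a,e)}{D(a,b)}=g_a\int_{D_0}^\infty\Theta\,d\nu+(g_e-g_a)\int_{D_0}^\infty\langle y,\bar e-\bar e_\sigma\rangle\,d\nu.\tag{10}$$

Suppose first that $a$ and $e$ are united by level $(1+\kappa)D_0$. Then $g_a=g_e$. The level of union exceeds $D_0$, because the union strictly contains $a\cup b$. By (9), $\Theta$ is positive before this level, and it is zero afterwards. So (10) is positive.

Otherwise, change variables to $\lambda=(1+\sigma)/(1+D_0)$. The measure $\nu/\varphi(D_0)$ has density $p\lambda^{-p-1}$ on $\lambda\ge1$. Moreover $\sigma/D_0\le2\lambda$, and $\sigma>(1+\kappa)D_0$ implies $\lambda>1+\kappa/2$. For a large constant $p$, (8) and (9) therefore make the first term of (10) at least $cg_a|y|^2\varphi(D_0)$. By (8), the second term is $O(\tau^{-1/2})g_a|y|^2\varphi(D_0)$. Again (10) is positive.

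Thus $D(a,e)/D(a,b)$ equals 1 at $t^*$ and has positive derivative there. This contradicts the choice of the pair. □

The next step is a one-to-many mapping argument of the kind used in percolation theory (see, e.g., [10]). A site is *hit* by an interval $I$ if an agglomeration with level in $I$ is centred within $\sqrt d$ of it.

**Proposition 6.** *There is a constant $C_3$ such that, for any interval $I=(s',s]\subseteq(0,\tau]$ of length at most $\eta=\tau^{-C_3}$, any $k$ separated sites are all good and hit by $I$ with probability at most $\tau^{-Mk}$.*

*Proof.* Let $\mathcal E\subseteq Q^N$ be this event, and put $J=\lceil eU\tau^M\rceil$. Enlarge $C_2$ so that $t_0\le1/(dU)$. For each $j\in\{1,\dots,J\}^k$, apply (5) to $\mathcal E$ with $t_i=j_it_0/J$.

For fixed $F$ and fixed root centres, (5) is a product of invertible smooth flows. Each has divergence $-g(d\varphi+2D_v\varphi')\ge-dt_0$, and at most $kU$ vectors move. So volume is multiplied by at least $e^{-k}$. Summed over $j$ and $F$, the images have volume at least $J^ke^{-k}\operatorname{vol}(\mathcal E)$. They all lie in $Q^N$.

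We bound their overlap. Almost every configuration has no ties. If it lies in an image, then by Proposition 5 it determines $F$ and the root centres.

For each $i$, at most $U$ agglomerations belong to trees with root centred in $B(z_i,\tau^2)$. One of them, $v$, originally hit $z_i$. Its root is centred within $\tau$ of $z_i$, so a unit change in $j_i$ changes its rate by at least $t_0/(eJ)$.

By (G2), the original level of $v$ lies in $[\frac12\tau^{-2C_1},\tau]$. On this range $2\sigma\varphi(\sigma)\ge\tau^{-C}$. Run (5) backwards from the observed level of $v$. Two values of $j_i$ which lead into this range give levels at least $\tau^{-C}t_0/(eJ)$ apart. For $C_3$ large this exceeds $\eta$, so $v$ determines $j_i$.

Almost every configuration is therefore covered at most $U^k$ times. Hence $\Pr(\mathcal E)\le(eU/J)^k\le\tau^{-Mk}$. □

**Proposition 7.** *Under Hypothesis 1, there is $\gamma$ such that for all large $\tau$, all $N$ and all $x$, a $\tau$-chain of length at least $\tau^\gamma$ begins in $B(x,\tau)$ with probability at most $e^{-\tau}$.*

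*Proof.* Take $\gamma=C_3+4d+3$. There is no such chain unless $N\ge\tau^\gamma$, so we may use the preceding propositions.

Divide $(0,\tau]$ into $\lceil\tau/\eta\rceil$ equal intervals. Among the first $\lceil\tau^\gamma\rceil$ terms of the chain, some interval $I$ contains the levels of at least $\tau^{3d+1}$ consecutive terms. Let $z_1$ be a site nearest to the first centre of this subchain. There are at most $\tau^C$ choices of $I$ and $z_1$.

If the subchain stays in $B(z_1,11\tau^3)$, then by Proposition 2 the ball $B(z_1,12\tau^3)$ holds at least $\tau^{3d+1}$ points. By Chernoff's bound, this has probability at most $e^{-\tau^2}$.

Otherwise, stop the subchain at its first exit, and put $k=\lceil\tau\rceil$. Given $z_i$ with $i<k$, take the centre which follows the last visit to $B(z_i,9\tau^2)$, and let $z_{i+1}$ be a site nearest to it. This gives $k$ separated sites, all hit by $I$, with consecutive distances at most $10\tau^2$.

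For given $z_1$ there are at most $(C\tau^{2d})^k$ such sequences. At least half of the sites are bad, or at least half are good and hit. By Propositions 4 and 6, the total probability is at most
$$\tau^C\Big(e^{-\tau^2}+(C\tau^{2d})^k\,2^k\,\tau^{-Mk/2}\Big).$$
Since $M/2=2d+1$, this is at most $e^{-\tau}$ for large $\tau$. □

We can now state the main result.

**Proposition 8.** *Under Hypothesis 1, with $d$ fixed and $\delta=\alpha/\gamma$, Algorithm 1 has the following properties.*

*(a) For large $\tau$ and any $x$, the following holds with probability at least $1-e^{-\tau}$. All agglomerations of level at most $\tau$ centred in $B(x,\tau)$ are made within $\tau^\gamma$ passes. Moreover, the clusters of $P_\tau$ centred in $B(x,\tau/2)$ are found by running the capped algorithm on the points of $B(x,\tau^{\gamma+1})$ alone.*

*(b) For $1\le t\le N$, the expected number of clusters after $t$ passes is at most $CNt^{-\delta}$.*

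*(c) The expected number of passes is $O(N^{1/(1+\delta)})$, and the expected number of NN searches is $O(N^{2-\delta})$.*

*Proof.* Propositions 1 and 7 give the first assertion of (a), with or without the cap. After $\lfloor\tau^\gamma\rfloor$ capped passes, the clusters centred in $B(x,\tau/2)$ are then exactly those of $P_\tau$. By locality, they are obtained in the same number of passes from the points within $\tau/2+5\tau^{\gamma+1/2}$ of $x$.

For (b) we may assume $t$ is large, and put $\tau=t^{1/\gamma}$. The number $N_t$ of clusters after $t$ passes is at most $|P_\tau|$ plus the number of agglomerations of level at most $\tau$ still unmade. By (3), $|P_\tau|\le CN\tau^{-\alpha}$.

Cover $Q$ by $CN$ unit balls. The number of agglomerations of level at most $\tau$ centred in one of them is at most the number of points within $C\sqrt\tau$, which has second moment at most $C\tau^d$. By (a) and the Cauchy–Schwarz inequality, the expected number unmade is at most $CN\tau^{d/2}e^{-\tau/2}$. This proves (b).

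Every pass makes an agglomeration, so there are at most $t+N_t$ passes. Take $t=\lceil N^{1/(1+\delta)}\rceil$. The number of searches is at most $\sum_{t<N}N_t$. This proves (c). □

## 4. Distribution of the cluster centres

Now let $X_1,\dots,X_N$ be independent with any density $f$ on $\mathbb R^d$, and cluster the points $N^{1/d}X_i$. Let $\mu_{N,\tau}$ put mass $1/N$ at $N^{-1/d}\bar a$ for each $a\in P_\tau$.

We use the following case of the weak law in [11,12]. Let $\xi$ be a bounded, measurable, translation-invariant function of a point and the other points within a fixed distance of it. Write $\xi(i)$ for its value at $N^{1/d}X_i$. Write $\xi[\lambda]$ for its expectation at a point added to a Poisson process of intensity $\lambda$. Then, for bounded continuous $G$,
$$\frac1N\sum_iG(X_i)\xi(i)\longrightarrow\int G(x)f(x)\,\xi[f(x)]\,dx\quad\text{in mean}.\tag{11}$$

**Proposition 9.** *There is a function $\psi$, depending only on $d$, with $\psi\le C$ everywhere and $\psi\ge c$ for large arguments, such that the following holds. For each fixed $\tau>0$, $\mu_{N,\tau}$ converges weakly, in probability, to the measure with density*
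$$\rho_\tau(x)=\tau^{-\alpha}f(x)^\alpha\,\psi\big(\tau f(x)^{2/d}\big),$$
*taken as zero where $f=0$. If $\int f^\alpha<\infty$, then $\int_1^T\tau^\alpha\rho_\tau\,d\tau/\tau$, normalized to have integral one, converges in $L^1$ to $f^\alpha/\int f^\alpha$ as $T\to\infty$.*

*Proof.* Run the algorithm capped at $\tau$. Let $\xi_t$ be the reciprocal of the size of a point's cluster after $t$ passes, and $\xi_\infty$ its final value. Let $\chi_t$ indicate that, after $t$ passes, two current clusters centred within $C\sqrt\tau$ of the point have dissimilarity at most $\tau$. For finite $t$, locality makes (11) applicable to both $\xi_t$ and $\chi_t$.

An unfinished cluster of $P_\tau$ contains two current siblings. By Proposition 2, for suitable $C$,
$$0\le\xi_t-\xi_\infty\le\chi_t.$$
Conversely, $\chi_t=1$ implies that a nearby agglomeration of level at most $\tau$ is unmade, and so begins a chain of length greater than $t$.

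Under Hypothesis 1, apply Proposition 7 at level $t^{1/\gamma}$, with the covering argument of Proposition 8. The expected proportion of points with $\chi_t=1$ is at most $C\exp(-t^{1/\gamma}/2)$ for large $t$, uniformly in $N$. By (11), $\chi_t[1]\to0$. Since $\tau$ is arbitrary, scaling gives $\chi_t[\lambda]\to0$ for every $\lambda>0$.

Let $q(\tau)$ be the decreasing limit of $\xi_t[1]$. By scaling, $\xi_t[\lambda]\to q(\tau\lambda^{2/d})$. Letting $N$ and then $t$ tend to infinity in (11) gives
$$\frac1N\sum_iG(X_i)\xi_\infty(i)\longrightarrow\int Gf\,q(\tau f^{2/d}).$$
For bounded Lipschitz $G$, the left side differs from $\int G\,d\mu_{N,\tau}$ by $O(\sqrt\tau N^{-1/d})$, by Proposition 2. This proves convergence, with $\psi(\tau)=\tau^\alpha q(\tau)$.

Under Hypothesis 1, $q(\tau)$ is the limit of the expectation of $|P_\tau|/N$. So (3) gives $\psi\le C$. For large $\tau$, Proposition 4 and the Cauchy–Schwarz inequality show that on average at least half of the points have a good nearest site. Proposition 3 then gives $\psi\ge c$.

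Finally, $\Psi(T)=\int_1^T\psi(\tau)\,d\tau/\tau$ is of exact order $\log T$. Where $f>0$,
$$\int_1^T\tau^\alpha\rho_\tau\,\frac{d\tau}{\tau}=f^\alpha\int_{f^{2/d}}^{Tf^{2/d}}\psi(\tau)\,\frac{d\tau}{\tau}=f^\alpha\big(\Psi(T)+O(|\log f|)\big).$$
After division by $\Psi(T)$, this tends to $f^\alpha$ and is bounded by $Cf^\alpha$. Dominated convergence completes the proof. □

## 5. Conclusion

For uniform data in a cube, Ward's method does not manufacture the worst case of Algorithm 1: the time and the neighbourhood needed to form a cluster are, with high probability, polynomial in its size. At each fixed level the centres are uniform on the large scale, which is a proved counterpart of Murtagh's Hypothesis 2. For other densities they follow, on logarithmic average, the power $f^{d/(d+2)}$, provided this is integrable.

Three questions remain. We have not shown that $O(\log N)$ passes suffice in the plane. We do not know whether $\psi$ converges, which would make the average over levels unnecessary. Lastly, the proofs use reducibility, and so do not cover the median and centroid methods.
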